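\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}[2]{\mathrm{St}_{#1,#2}}
\newcommand{\ft}{\mathsf{T}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\Ro}{\mathring{R}}
\newcommand{\hK}{\hat{\mathcal{K}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fra}{\mathfrak{a}}
\newcommand{\frb}{\mathfrak{b}}
\newcommand{\frm}{\mathfrak{m}}
\newcommand{\oo}{\mathfrak{o}}
\newcommand{\eps}{\epsilon}
\newcommand{\rD}{\mathrm{D}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\SO}{SO}
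\DeclareMathOperator{\OO}{O}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\alt}{alt}

\begin{document}
\title[Stiefel stability]{Stability of Stiefel manifolds with Einstein deformation metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which Einstein metrics in the family of deformation metrics on the real Stiefel manifold $\SO(n)/\SO(q)$, $2\leq q\leq n-2$, are stable. We do so by computing, for each of them, the lowest eigenvalue of the Einstein operator on all transverse traceless tensors. The metric with the smaller parameter is unstable. The metric with the larger parameter is strictly stable, and attracts all nearby metrics under the Ricci flow, exactly when $n\geq N(q)$, where $N(q)=q^3+5q^2+O(q)$ is defined by an explicit inequality. Otherwise it is unstable. The first values of $N$ are $11, 47, 111, 208, 346$. We obtain infinitely many dynamically stable Einstein manifolds of positive scalar curvature, of arbitrarily high connectivity, whose sectional curvature takes both signs.
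\end{abstract}
\maketitle

\section{Introduction}
In \cite{Nguyen}, Nguyen computed the curvature of the Stiefel manifold $\St{p}{n}=\{Y\in\R^{n\times p}: Y^{\ft}Y=I_p\}$ for the metrics
$$g_t(\xi,\xi)=\Tr\xi^{\ft}\xi+(\tfrac t2-1)\Tr\xi^{\ft}YY^{\ft}\xi,\qquad t>0,$$
of H\"uper, Markina and Silva Leite \cite{HMS}. His parameter is $\alpha=t/2$. The canonical metric is $g_1$ and the embedded metric is $g_2$. Put $q=n-p$ and assume $p,q\geq2$. By his Ricci formula, $g_t$ is Einstein exactly when $t$ is one of
\begin{equation}\label{eq:tpm}
t_{\pm}=\frac{n-2\pm\sqrt d}{n-1},\qquad d=(n-1)(q-1)+1,
\end{equation}
where $t_-$ is admissible only for $p\geq3$. These metrics, which we denote by $g_{\pm}$, go back to Sagle \cite{Sagle} and Jensen \cite{Jensen}. Since $t_-<1<t_+$, the sectional curvature analysis of \cite{Nguyen} shows that for $p\geq 3$ the metric $g_-$ is non-negatively curved, while $g_+$ has curvature of both signs.

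Inside the family, the Ricci flow carries both the canonical and the embedded metric to $g_+$. We ask whether $g_+$ remains an attractor when arbitrary perturbations are allowed. For $q=1$ the corresponding metric is the bi-invariant metric of $\SO(n)$, which is stable for large $n$ \cite{Koiso80,CaoHe}. For $p=2$ it is a Sasaki--Einstein metric, which is unstable by a theorem of C. Wang and M. Wang \cite{WW}. We locate the transition between the two behaviors exactly. For $p\geq3$, we show that $g_+$ is stable, both linearly and for the Ricci flow, if
\begin{equation}\label{eq:rho}
\rho(n,p):=\Big(q+\frac{2}{t_+^2}\Big)\frac{(n-2)t_+-p}{p-2}
\end{equation}
is less than $1$, and unstable if $\rho>1$. The value $1$ does not occur. The condition $\rho<1$ is equivalent to $n\geq N(q)$, with $N(q)=q^3+5q^2+O(q)$. The smallest stable example is $\St{9}{11}=\SO(11)/\SO(2)$. This classification (Theorem \ref{thm:range}) follows from a closed formula for the lowest eigenvalue of the Einstein operator, for both metrics and all $p,q\geq2$ (Theorems \ref{thm:minus} and \ref{thm:plus}).

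The stability theory of compact symmetric spaces begins with Koiso \cite{Koiso80}; see \cite{SS} for a survey. The first non-symmetric stable Einstein metric of positive scalar curvature was found by Schwahn, Semmelmann and Weingart \cite{SSW}. The work closest to ours is that of Schwahn \cite{Schwahn}, who estimated the Lichnerowicz Laplacian of normal homogeneous spaces by Casimir operators and found $112$ non-symmetric stable examples with computer assistance. Lauret and Tolcachier \cite{LT}, whose count we quote, showed that these are also stable for Perelman's entropy. Being normal homogeneous, all of them have non-negative sectional curvature. Our stable metrics form an infinite two-parameter family, and none of them is normal homogeneous for any group. Stability under invariant variations has been studied by Lauret and Will \cite{Lauret,LW}. The instability of $g_-$ can be seen inside the family $g_t$ and is not new, compare \cite[Section 9.G]{Besse} and \cite{WWbundle}.

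We use Koiso's Bochner-type inequality \cite{Koiso78}, and we use Casimir operators in the spirit of \cite{Koiso80,Schwahn}. Koiso's inequality alone does not reach the threshold. However, Nguyen's curvature formula shows that it is insufficient on only one subbundle. We project the eigenvalue equation to that subbundle, and use the surplus in the inequality to absorb the coupling with the rest. This excludes all non-invariant tensors at once.

As for notation, $p,q\geq2$ throughout, and
$$m=p-2,\qquad \eps=t-1.$$
We write $\oo(p)$ and $\Sym^0_p$ for the antisymmetric and the traceless symmetric $p\times p$ matrices. Matrices and arrays carry the Frobenius norm $|\cdot|$. Symmetric $2$-tensors are identified with self-adjoint operators, with the Hilbert--Schmidt norm. Pointwise inner products are written $\langle\,,\rangle$, and $(\,,)$ and $\|\cdot\|$ refer to $L^2$. The indices $i,j,k,l$ run from $1$ to $p$, and $r,s$ from $1$ to $q$. We let $e_{ri}$ be the elementary matrices of $\R^{q\times p}$, and $J_{ij}=e_ie_j^{\ft}-e_je_i^{\ft}\in\oo(p)$.

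\section{Stability formulas for Einstein manifolds}\label{sec:review}
Let $(M,g)$ be a closed Einstein manifold, not a round sphere, with Einstein constant $\sE>0$. Let $\hK(\xi,\eta)$ be the numerator of its sectional curvature. The curvature acts on symmetric $2$-tensors by the self-adjoint operator $\Ro$ determined by
\begin{equation}\label{eq:Rdef}
\langle\Ro(\xi\otimes\xi),\eta\otimes\eta\rangle=\hK(\xi,\eta).
\end{equation}
A symmetric $2$-tensor field is transverse traceless (TT) if its divergence and trace vanish. The Einstein operator $\Delta_E=\nabla^*\nabla-2\Ro$, which is the Lichnerowicz Laplacian minus $2\sE$, preserves TT tensors. We denote its lowest eigenvalue on them by $\kappa(g)$. The metric is \emph{strictly stable} if $\kappa(g)>0$ and \emph{linearly unstable} if $\kappa(g)<0$.

Put $\cF=2\sE-4\Ro$. For every TT tensor $h$ we have Koiso's inequality
\begin{equation}\label{eq:koiso}
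(\Delta_Eh,h)\geq(\cF h,h),
\end{equation}
with equality exactly when $h$ is a Killing tensor, that is, $(\nabla_Xh)(X,X)=0$ for all $X$. A traceless Killing tensor is TT. See \cite{Koiso78} and \cite[(2.7)]{SS}.

The metric $g$ is \emph{dynamically stable} if the volume-normalized Ricci flow from any sufficiently close metric converges, modulo diffeomorphisms, to an Einstein metric close to $g$. It is \emph{dynamically unstable} if a nontrivial ancient normalized flow emerges from it. Let $\lambda_1$ be the first positive Laplace eigenvalue on functions. We will use the following results of Kr\"oncke \cite[Theorems 1.4, 1.5 and the discussion preceding them]{Kroencke}: if $\kappa(g)>0$ and $\lambda_1>2\sE$, then $g$ is dynamically stable; if $\kappa(g)<0$, then $g$ is dynamically unstable. Also, if $\kappa(g)>0$, every Einstein metric sufficiently close to $g$ is homothetic to $g$ \cite[Chapter 12]{Besse}.

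\section{Curvature of the Stiefel manifold on symmetric tensors}\label{sec:curv}
We recall what we need from \cite[Theorem 3.1 and Section 5]{Nguyen}. Write $\St{p}{n}=\SO(n)/\SO(q)$. The tangent space at the base point is $\frm=\fra\oplus\frb$, where $\fra=\oo(p)$, $\frb=\R^{q\times p}$, and $(A,B)$ stands for $\left[\begin{smallmatrix}A&-B^{\ft}\\B&0\end{smallmatrix}\right]\in\oo(n)$. The squared length of $(A,B)$ is $\frac t2|A|^2+|B|^2$. Thus the vectors $t^{-1/2}J_{ij}$ ($i<j$) and $e_{ri}$ form an orthonormal basis $\cB$. For $\xi=(A_1,B_1)$ and $\eta=(A_2,B_2)$,
\begin{equation}\label{eq:K}
\begin{gathered}
\hK=\Tr\Big(\frac{4-3t}{4}B_2^{\ft}B_1B_1^{\ft}B_2-\frac{8-3t}{4}(B_2^{\ft}B_1)^2+B_2^{\ft}B_2B_1^{\ft}B_1-\frac t8[A_1,A_2]^2\Big)\\
+\frac t2\Tr\Big((2t-3)A_1A_2B_2^{\ft}B_1+(3-t)A_1A_2B_1^{\ft}B_2\Big)\\
-\frac{t^2}{4}\Tr\big(A_2^2B_1^{\ft}B_1+A_1^2B_2^{\ft}B_2\big).
\end{gathered}
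\end{equation}
A symmetric $2$-tensor field is an $\SO(q)$-equivariant function $h:\SO(n)\to\Sym(\frm)$, and constant functions are the $\SO(n)$-invariant tensors. With $\rD_X$ the left-invariant derivative, $\nabla_Xh=\rD_Xh+[\Lambda_X,h]$, where
\begin{equation}\label{eq:Lambda}
\Lambda_{(A_1,B_1)}(A,B)=\tfrac12\big([A_1,A]+B^{\ft}B_1-B_1^{\ft}B,\ tB_1A+(t-2)BA_1\big).
\end{equation}
For $X=(A,B)$ we have $\Lambda_XX=(0,\eps BA)$. This vanishes for $X\in\cB$, so
\begin{equation}\label{eq:rough}
\nabla^*\nabla=-\sum_{X\in\cB}(\rD_X+\ad\Lambda_X)^2 .
\end{equation}
Also, an invariant tensor $h$ is Killing if
\begin{equation}\label{eq:killing}
\langle h(A,B),(0,BA)\rangle=0\quad\text{for all }A,B.
\end{equation}

From now on $t=t_{\pm}$. The Einstein equation $(n-1)t^2-2(n-2)t+m=0$ and the Einstein constant can be written as
\begin{equation}\label{eq:einstein}
(n-1)\eps^2+2\eps=q-1,\qquad 2\sE=qt+\frac mt=2(q-1)+(p-1)(1-\eps).
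\end{equation}
Note that $1<t_+<2$, that $\sqrt d\geq q$, and that $t_-<m/(n-1)$ when $p\geq3$, because $t_-t_+=m/(n-1)$.

The group $\OO(p)\times\OO(q)$ acts on $\frm$ by $(A,B)\mapsto(VAV^{\ft},QBV^{\ft})$, preserving $\hK$ and $\Lambda$. We decompose the traceless part of $\Sym(\frm)$ under this action. For $S,T\in\Sym^0_p$ put
$$h_{S,T}(A,B)=(SA+AS,\ BT),\qquad\text{so that}\qquad |h_{S,T}|^2=m|S|^2+q|T|^2 .$$
Let $\cW$ be the space of these operators. When $p=2$ we have $SA+AS=0$, and we take $S=0$.

We call $h$ \emph{mixed} if it maps $\fra$ to $\frb$ and $\frb$ to $\fra$. A mixed tensor is described by the array $u_{rijl}=(hJ_{ij})_{rl}$, which is antisymmetric in $i,j$, and $|h|^2=|u|^2/t$. The mixed tensors split as $\cV_1\oplus\cV_2\oplus\cV_3$. Here $\cV_1$ consists of the arrays $z_{ri}\delta_{jl}-z_{rj}\delta_{il}$. The space $\cV_2$ consists of the arrays whose contraction $\sum_ju_{rijj}$ and cyclic sum over $i,j,l$ vanish. The space $\cV_3$ consists of the arrays alternating in $i,j,l$.

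The standard decompositions of $\Sym^2(\bigwedge^2\R^p)$ and $\Sym^2(\R^q\otimes\R^p)$ supply the other summands in Table \ref{tab:spec}. The traceless part of $\Sym(\frm)$ is the orthogonal sum $\cW\oplus\cV_0\oplus\dots\oplus\cV_8$. These are its isotypic components, and the $\cV_a$ are irreducible. A summand is absent when the condition in the last column fails.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.35}
\small
\begin{tabular}{c c c c c}
\hline
$a$ & $\cV_a$ & $\Ro$ & $f_a$ & condition\\
\hline
0 & traceless part of $\R I_{\fra}\oplus\R I_{\frb}$ & $\sE-\frac{(2q+p-1)t}{4}$ & $2+2(n-1)\eps=\pm2\sqrt d$ &\\
1 & mixed & $\frac{(3-2t)(p-1)-(3-t)}{4}$ & $2q+m\eps$ &\\
2 & mixed & $-\frac{3-t}{4}$ & $2q-1+p(1-\eps)$ & $p\geq3$\\
3 & mixed & $\frac{3-t}{2}$ & $2(q-2)+(p-3)(1-\eps)$ & $p\geq3$\\
4 & $4$-forms on $\R^p$ & $\frac1t$ & $qt+\frac{p-6}{t}$ & $p\geq4$\\
5 & Weyl tensors on $\R^p$ & $-\frac1{2t}$ & $qt+\frac pt$ & $p\geq4$\\
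6 & $\oo(q)\otimes\oo(p)$ & $\frac{8-3t}{4}$ & $2(q-2)+(p-4)(1-\eps)$ &\\
7 & $\Sym^0_q\otimes\Sym^0_p$ & $-\frac{8-3t}{4}$ & $2q+(p+2)(1-\eps)$ &\\
8 & $\Sym^0_q\otimes I_p$ & $\frac{(4-3t)(p-1)}{4}-1$ & $2q+2+2(p-1)\eps$ &\\
\hline
\end{tabular}
\medskip
\caption{Eigenvalues of $\Ro$, and eigenvalues $f_a$ of $\cF$, for $g_{\pm}$.}
\label{tab:spec}
\end{table}

\begin{proposition}\label{prop:spec}
The operators $\Ro$ and $\cF$ act on $\cV_a$ by the scalars in Table \ref{tab:spec}. They preserve $\cW$, and for $w=h_{S,T}$,
\begin{gather}
\langle\Ro w,w\rangle=\frac{m(p-4)}{4t}|S|^2+\frac{mqt}{2}\langle S,T\rangle+q\Big(q-2+\frac{3t}{4}\Big)|T|^2,\label{eq:RW}\\
\langle\cF w,w\rangle=\frac{2m}{t}|S|^2+mqt|S-T|^2-2q(q-2+p\eps)|T|^2.\label{eq:FW}
\end{gather}
\end{proposition}
\begin{proof}
By Schur's lemma, $\Ro$ preserves each summand and is scalar on each $\cV_a$. By \eqref{eq:K}, the nonzero sectional curvatures of planes spanned by two vectors of $\cB$ are
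$$\frac1{4t}\ \text{ for }(J_{ij},J_{jl}),\quad \frac t4\ \text{ for }(J_{ij},e_{ri}),\quad 1-\frac{3t}4\ \text{ for }(e_{ri},e_{rj}),\quad 1\ \text{ for }(e_{ri},e_{si}).$$
By \eqref{eq:Rdef}, these numbers give the diagonal entries of $\Ro h$ whenever $h$ is diagonal in $\cB$. For diagonal $S$ and $T$, the operator $h_{S,T}$ has the entry $S_{ii}+S_{jj}$ on $J_{ij}$ and $T_{ii}$ on $e_{ri}$. Summing, and using $\Tr S=\Tr T=0$, we get $\Ro h_{S,T}=h_{S_1,T_1}$ with
$$S_1=\frac{p-4}{4t}S+\frac{qt}{4}T,\qquad T_1=\frac{mt}{4}S+\Big(q-2+\frac{3t}{4}\Big)T.$$
Linearity and equivariance extend this to all $S,T$, which proves \eqref{eq:RW}. The same summation gives row $8$. The $I_{\frb}$ coefficient of $\Ro I_{\fra}$ is $(p-1)t/4$, the $I_{\fra}$ coefficient of $\Ro I_{\frb}$ is $qt/2$, and $\Ro I=\sE I$. This gives row $0$.

The mixed part of $\xi\otimes\xi$, for $\xi=(A,B)$, has the array $tA_{ij}B_{rl}$. Thus, by the second line of \eqref{eq:K}, a mixed tensor satisfies
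$$\langle\Ro h,h\rangle=\frac{3-2t}{2t}\sum_{r,i}\Big(\sum_ju_{rijj}\Big)^2+\frac{3-t}{2t}\sum u_{rijl}u_{rjli}.$$
The first sum is $\frac{p-1}2|u|^2$ on $\cV_1$ and zero on $\cV_2$ and $\cV_3$. The second is $|u|^2$ on $\cV_3$. It is $-\frac12|u|^2$ on $\cV_1$ and $\cV_2$, as we see by squaring the vanishing cyclic sum. This gives rows $1$ to $3$.

On $\cV_4,\dots,\cV_7$ all contractions vanish. Hence only the terms $-\frac t4\Tr(A_1A_2)^2$ and $-\frac{8-3t}{4}\Tr(B_2^{\ft}B_1)^2$ of \eqref{eq:K} contribute. Represent $A\otimes A$ by the array $y_{ijkl}=A_{ij}A_{kl}$ and extend linearly. Then $|h|^2=\frac{t^2}4|y|^2$, and the first term becomes $-\frac t4\sum y_{ijkl}y_{jkli}$. This sum is $-|y|^2$ for a $4$-form, and $\frac12|y|^2$ for a Weyl tensor by the Bianchi identity. The trace in the second term is the form of the operator that exchanges the two $\R^p$ indices of $B\otimes B$. That operator is $-1$ on $\cV_6$ and $1$ on $\cV_7$. This gives rows $4$ to $7$.

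The statements for $\cF$ now follow from \eqref{eq:einstein}.
\end{proof}

For the smaller parameter, Koiso's inequality turns out to be sharp.
\begin{theorem}\label{thm:minus}
Let $p\geq3$. Then $\kappa(g_-)=-2\sqrt d$ if $p\neq4$, and $\kappa(g_-)=qt_--2/t_-<-2\sqrt d$ if $p=4$.
\end{theorem}
\begin{proof}
Here $-1<\eps<0$ and $f_0=2+2(n-1)\eps=-2\sqrt d\leq-2q$. From the table, $f_1,f_8>f_0$, and $f_2,f_3,f_5,f_6,f_7>-2$. By \eqref{eq:FW}, $\cF\geq-2(q-2)$ on $\cW$. For $p\geq6$ we have $f_4>0$. The Einstein equation gives $f_0=(n-1)t-m/t$, so
$$f_4-f_0=(2p-8)/t-(p-1)t.$$
This is negative for $p=4$. It is positive for $p=5$, since then $t<3/(n-1)\leq\frac12$. So the stated value is the least eigenvalue of $\cF$ on traceless tensors, and it is a lower bound for $\kappa(g_-)$ by \eqref{eq:koiso}. The elements of $\cV_0$ and $\cV_4$ are $\SO(q)$-invariant and satisfy \eqref{eq:killing}, because $\Tr B^{\ft}BA=0$. They are therefore traceless Killing tensors, and the bound is attained.
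\end{proof}

\section{Invariant tensors and the threshold}\label{sec:inv}
By \eqref{eq:rough}, $\Delta_E$ acts on invariant tensors by the algebraic operator
$$\cZ=-\sum_{X\in\cB}(\ad\Lambda_X)^2-2\Ro .$$
This operator commutes with $\OO(p)\times\OO(q)$, so it preserves $\cW$. For $w=h_{S,T}$ and $A_1\in\fra$, formula \eqref{eq:Lambda} gives
\begin{equation}\label{eq:LA}
[\Lambda_{A_1},w]=h_{\frac12[A_1,S],\ \frac{1-\eps}{2}[A_1,T]}.
\end{equation}
For $B_1\in\frb$, the tensor $[\Lambda_{B_1},w]$ is mixed, and for $A\in\fra$,
\begin{equation}\label{eq:LB}
[\Lambda_{B_1},w]A=\frac t2B_1\big(SA+A(S-T)\big).
\end{equation}

\begin{proposition}\label{prop:Z}
Every $w=h_{S,T}\in\cW$ defines an invariant TT tensor, and
\begin{equation}\label{eq:Z}
\begin{aligned}
\langle\cZ w,w\rangle&=\frac{2m}{t}|S|^2+mqt|S-T|^2-2q\Big(n-2-\frac pt\Big)|T|^2\\
&=\langle\cF w,w\rangle+\frac{2pq\eps^2}{t}|T|^2.
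\end{aligned}
\end{equation}
\end{proposition}
\begin{proof}
The operator $w$ is traceless and commutes with $\SO(q)$. Up to sign, its divergence is $\sum_{X\in\cB}[\Lambda_X,w]X$. By linearity and equivariance we may assume that $S$ and $T$ are diagonal. Then each $X\in\cB$ is an eigenvector of $w$ with $\Lambda_XX=0$, so the sum vanishes.

By \eqref{eq:LA}, \eqref{eq:LB} and item 1 of Lemma \ref{lem:arrays},
\begin{multline*}
\sum_{X\in\cB}|[\Lambda_X,w]|^2=\frac{p}{2t}\big(m|S|^2+q(1-\eps)^2|T|^2\big)\\
+\frac{qt}{2}\big((p-1)(|S|^2+|S-T|^2)-2\langle S,S-T\rangle\big).
\end{multline*}
Subtracting twice \eqref{eq:RW} gives the first equality. The second follows from \eqref{eq:FW}, since $n-2-p/t=q-2+p\eps/t$.
\end{proof}

For the rest of this section and the next, $t=t_+$, so $0<\eps<1$. Let $\kappa_0$ be the least eigenvalue of $\cZ$ on $\cW$. For $p\geq3$, it is the smaller eigenvalue of the matrix
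\begin{equation}\label{eq:matrix}
\begin{bmatrix}qt+\frac2t&-qt\\[2pt]-mt&mt-2(n-2)+\frac{2p}{t}\end{bmatrix}
\end{equation}
by which $\cZ$ acts on $(S,T)$. Its determinant is $2m(1-\rho)$, with $\rho$ as in \eqref{eq:rho}. Hence
\begin{equation}\label{eq:kappa0}
\kappa_0=\tau-\sqrt{\tau^2-2m(1-\rho)},\qquad \tau=\frac{p+1}{t}-\frac{(n-2)(2-t)}{2}.
\end{equation}
The form \eqref{eq:Z} is positive when $T=0$, so the larger eigenvalue is positive and $\kappa_0$ has the sign of $1-\rho$. Put
$$\gamma=(n-2)t-p=m\eps+qt-2>0.$$
For $p=2$ we have $\kappa_0=-2\gamma/t<0$. Taking $S=T$ in \eqref{eq:Z} shows that $\kappa_0<2/t<2$ in all cases.

\begin{proposition}\label{prop:rho}
Fix $q\geq2$ and let $p\geq3$.
\begin{enumerate}
\item $\rho$ decreases strictly to $0$ as $n$ increases, and never equals $1$. So there is an integer $N(q)$ with $\rho<1$ for $n\geq N(q)$ and $\rho>1$ for $n<N(q)$.
\item If $\rho<1$, then $q\eps t<1$ and $p\geq9$.
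\item $N(q)=q^3+5q^2+O(q)$. The first values are given in Table \ref{tab:N}.
\end{enumerate}
\end{proposition}

\begin{table}[ht]
\begin{tabular}{|c|c c c c c|}
\hline
$q$ & 2 & 3 & 4 & 5 & 6\\
\hline
$N(q)$ & 11 & 47 & 111 & 208 & 346\\
$\rho$ at $n=N(q)-1$ & 1.05718 & 1.00631 & 1.00129 & 1.00233 & 1.00070\\
$\rho$ at $n=N(q)$ & 0.98839 & 0.99450 & 0.99643 & 0.99975 & 0.99916\\
\hline
\end{tabular}
\medskip
\caption{The threshold, with rounded values of \eqref{eq:rho} on both sides.}
\label{tab:N}
\end{table}

\begin{proof}
We have
$$\rho=\Big(q+\frac2{t^2}\Big)(t-1)+\frac1m\Big(q+\frac2{t^2}\Big)(qt-2).$$
For fixed $m$, both terms are positive and increasing in $t\in(1,2)$. As $n$ increases, $m$ increases and, by \eqref{eq:einstein}, $t$ decreases to $1$. So $\rho$ decreases strictly to $0$. If $\rho\leq1$, the first term is less than $1$, and therefore
\begin{equation}\label{eq:qet}
q\eps t<t-2\eps/t<1 .
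\end{equation}

By \eqref{eq:einstein}, $\eps\gamma=q-1+(q-4)\eps-\eps^2$ and $m\eps^2=q-1-2\eps-(q+1)\eps^2$. Hence
\begin{equation}\label{eq:rhoeps}
\rho=\eps\,\frac{qt^2+2}{t^2}\cdot\frac{q-1+(q-4)\eps-\eps^2}{q-1-2\eps-(q+1)\eps^2}.
\end{equation}
Suppose $\rho=1$. Clearing denominators, $\eps$ is a root of an integer polynomial of degree five with leading coefficient $\pm q$. If $\eps$ is rational, this forces $\eps\geq1/q$, contradicting \eqref{eq:qet}. If $\eps$ is irrational, the equation $(qt^2+2)((n-2)t-p)=mt^2$ also holds for the Galois conjugate $t_-$ of $t_+$. But its left-hand side is negative there, because $t_-<m/(n-1)$. This proves item 1, and Table \ref{tab:N} follows by evaluating \eqref{eq:rho}.

Put $x=1/\eps$, so that $n=1+(q-1)x^2-2x$. If $\rho<1$, then $x>q$ by \eqref{eq:qet}. For $q\geq3$ this gives $p>q^3-q^2-3q+1\geq10$. For $q=2$ the table gives $p\geq9$. This proves item 2.

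For $x\geq q$, formula \eqref{eq:rhoeps} gives $x\rho=q+2+q/x+O(1/q)$, uniformly in $x$. The function $x-q-2-q/x$ has derivative at least $1$ and is $O(1/q)$ at $x=q+3$. So $1-\rho$ changes sign at $x=q+3+O(1/q)$, that is, at $n=q^3+5q^2+O(q)$.
\end{proof}

\begin{lemma}\label{lem:gap}
If $(n,p)\neq(4,2)$, then $f_a>\kappa_0$ for every summand $\cV_a$ that is present.
\end{lemma}
\begin{proof}
The values $f_0,f_1,f_2,f_5,f_7,f_8$ exceed $2$, hence exceed $\kappa_0$. If $\kappa_0\geq0$, then $p\geq9$ and $\eps<\frac12$ by Proposition \ref{prop:rho}, so $f_3,f_4,f_6>2$ as well. Let $\kappa_0<0$. We have $f_3,f_4\geq0$ when these are present, and $f_6\geq0$ if $p\geq4$ or $q\geq3$. The remaining case is $(n,p)=(5,3)$. There $t=(3+\sqrt5)/4$ and $f_6=t-2>-0.7$, while \eqref{eq:kappa0} gives $\kappa_0<-0.8$.
\end{proof}

\section{The lowest eigenvalue for the larger parameter}\label{sec:main}
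We now show that no TT tensor does better than those of Section \ref{sec:inv}. This does not follow from \eqref{eq:koiso}, since $\cF$ is smaller than $\cZ$ on $\cW$. For $\St{9}{11}$, for example, $\cZ$ is positive on $\cW$ and $\cF$ is indefinite.

\begin{theorem}\label{thm:plus}
If $(n,p)\neq(4,2)$, then $\kappa(g_+)=\kappa_0$. The corresponding space of TT eigentensors consists of invariant tensors in $\cW$, and has dimension $(p-1)(p+2)/2$. If $(n,p)=(4,2)$, then $\kappa(g_+)=-\frac43$.
\end{theorem}

We first compute $\Delta_E$ on a field $w=h_{S,T}$, where now $S,T:\SO(n)\to\Sym_p^0$ are arbitrary smooth right $\SO(q)$-invariant functions. On such functions define
\begin{equation}\label{eq:casimirs}
\begin{gathered}
C_{\frb}=-\sum_{r,i}\rD_{e_{ri}}^2,\qquad C_{\fra}=-\sum_{i<j}\rD_{J_{ij}}^2,\qquad \tilde C_{\fra}=-\sum_{i<j}(\rD_{J_{ij}}+\ad J_{ij})^2,\\
G=C_{\fra}+\tilde C_{\fra}-2p .
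\end{gathered}
\end{equation}
Write $|\rD_{\frb}w|^2=\sum_{r,i}|\rD_{e_{ri}}w|^2$, so that $\|\rD_{\frb}w\|^2=m(C_{\frb}S,S)+q(C_{\frb}T,T)$.

\begin{proposition}\label{prop:coupling}
We have $\Delta_Ew=h_{S^{\sharp},T^{\sharp}}+\cZ w-2\psi$, where
$$S^{\sharp}=\Big(C_{\frb}+\frac{G}{2t}\Big)S,\qquad T^{\sharp}=\Big(C_{\frb}+\frac{1-\eps}{2t}G+\frac{\eps}{t}C_{\fra}\Big)T,\qquad \psi=\sum_{r,i}[\Lambda_{e_{ri}},\rD_{e_{ri}}w].$$
Moreover, $\psi=\psi_1+\psi_2$ with $\psi_a\in\cV_a$. For every $\kappa\leq2$ we have, pointwise,
\begin{equation}\label{eq:coupling}
\frac{4\eps|\psi_1|^2}{f_1-\kappa}+\frac{4\eps|\psi_2|^2}{f_2-\kappa}\leq|\rD_{\frb}w|^2 .
\end{equation}
\end{proposition}
\begin{proof}
Expand \eqref{eq:rough}. The terms of order zero, together with $-2\Ro w$, give $\cZ w$. The terms of order two act on $S$ and $T$ by $C_{\frb}+C_{\fra}/t$. The terms of order one with $X\in\frb$ give $-2\psi$. By item 1 of Lemma \ref{lem:arrays},
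$$-2\sum_{i<j}(\ad J_{ij})\rD_{J_{ij}}=\tilde C_{\fra}-C_{\fra}-2p=G-2C_{\fra}.$$
So by \eqref{eq:LA}, the terms of order one with $X\in\fra$ act by $\frac1{2t}(G-2C_{\fra})$ on $S$ and by $\frac{1-\eps}{2t}(G-2C_{\fra})$ on $T$. Adding the contributions proves the formula.

For the estimate, put $\Sigma_{rijl}=(\rD_{e_{ri}}S)_{jl}$ and $\Theta_{rijl}=(\rD_{e_{ri}}T)_{jl}$. We apply the notation and results of item 2 of Lemma \ref{lem:arrays} for each fixed $r$. By \eqref{eq:LB}, the array of $\psi$ is
$$u_{rijl}=\frac t2\Big((\dv\Sigma)_{ri}\delta_{jl}-(\dv\Sigma)_{rj}\delta_{il}+\alt(\Sigma-\Theta)_{rijl}\Big).$$
Its cyclic sum vanishes, so $\psi$ has no $\cV_3$ component. Its contraction is
$$\frac t2\big((p-1)\dv\Sigma-\dv(\Sigma-\Theta)\big)=\frac t2\dv(m\Sigma+\Theta),$$
and its $\cV_2$ component is $\frac t2\alt(\Sigma''-\Theta'')$. A tensor in $\cV_1$ with contraction $y$ has squared norm $\frac{2}{t(p-1)}|y|^2$. By Lemma \ref{lem:arrays} and the Cauchy--Schwarz inequality,
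\begin{align*}
4|\psi_1|^2&=\frac{t(p+2)}{p}|m\Sigma'+\Theta'|^2\leq t(p+1)\big(m|\Sigma'|^2+q|\Theta'|^2\big),\\
4|\psi_2|^2&\leq3t|\Sigma''-\Theta''|^2\leq\frac{9t}{2}\big(m|\Sigma''|^2+q|\Theta''|^2\big).
\end{align*}
In the first line we used $(p+2)(m+\frac1q)\leq p(p+1)$. In the second we used $\frac1m+\frac1q\leq\frac32$; we may assume $p\geq3$ there, as $\psi_2=0$ for $p=2$. The two parentheses on the right add up to $|\rD_{\frb}w|^2$. It remains to compare coefficients. By \eqref{eq:einstein},
$$f_1-2-\eps t(p+1)=\eps+(2n-p-3)\eps^2>0 .$$
For $p\geq3$ we have $n\geq5$, so
$$f_2-2=2(n-1)\eps^2+4\eps-1+p(1-\eps)\geq2+\eps+8\eps^2 .$$
Thus $f_2-2-\frac92\eps t\geq2-\frac72\eps(1-\eps)>0$, and \eqref{eq:coupling} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plus}]
Assume $(n,p)\neq(4,2)$. By Proposition \ref{prop:Z}, $\kappa_0$ is an eigenvalue of $\Delta_E$ on TT tensors. Let $h$ be TT with $\Delta_Eh=\kappa h$ and $\kappa\leq\kappa_0$. The average of $h$ over $\SO(n)$ is TT and satisfies the same equation. So it is enough to treat the case where $h$ is invariant and the case where $h$ has average zero. Write $h=w+v$, with $w=h_{S,T}$ in $\cW$ and $v=\sum v_a$, $v_a\in\cV_a$. By Lemma \ref{lem:gap}, $\cF-\kappa$ is positive definite on $\bigoplus\cV_a$.

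Suppose $h$ is invariant. As $\cZ$ preserves $\cW$ and its orthogonal complement, both $w$ and $v$ satisfy the eigenvalue equation. Since $w$ is TT, so is $v$, and \eqref{eq:koiso} forces $v=0$. Thus $h\in\cW$, and $\kappa=\kappa_0$ unless $h=0$. The matrix \eqref{eq:matrix} is not scalar, so the eigenspace of $\kappa_0$ in $\cW$ is one copy of $\Sym_p^0$. This also holds for $p=2$.

Now suppose $h$ has average zero, and hence so do $S$ and $T$. We show $h=0$. By \eqref{eq:koiso}, $((\cF-\kappa)h,h)\leq0$. Using \eqref{eq:Z}, and $\cZ\geq\kappa$ on $\cW$, we get
\begin{equation}\label{eq:vsmall}
((\cF-\kappa)v,v)\leq-((\cF-\kappa)w,w)\leq\frac{2pq\eps^2}{t}\|T\|^2 .
\end{equation}
Together with \eqref{eq:coupling}, this bounds the coupling term:
$$2(\psi,v)\leq\sum_{a=1}^2\Big(\frac{2\eps\|\psi_a\|^2}{f_a-\kappa}+\frac{f_a-\kappa}{2\eps}\|v_a\|^2\Big)\leq\frac12\|\rD_{\frb}w\|^2+\frac{pq\eps}{t}\|T\|^2 .$$
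Next we pair the eigenvalue equation with $w$. By Proposition \ref{prop:coupling},
\begin{align*}
0=(h,(\Delta_E-\kappa)w)&=m(S^{\sharp},S)+q(T^{\sharp},T)+((\cZ-\kappa)w,w)-2(\psi,v)\\
&\geq m(L_1S,S)+q(L_2T,T),
\end{align*}
where
$$L_1=\frac12C_{\frb}+\frac{G}{2t},\qquad L_2=\frac12C_{\frb}+\frac{1-\eps}{2t}G+\frac{\eps}{t}(C_{\fra}-p).$$
We evaluate these operators on the joint eigenspaces of Lemma \ref{lem:casimir}. In case (i), both are at least $\frac{n-1}{2}-\frac{p\eps}{t}$, which is positive because $\eps/t<\frac12$. In case (ii), both are at least $\frac q2-\frac1t$, which is positive because $q\geq2$ and $t>1$. Hence $S=T=0$, and then $v=0$ by \eqref{eq:vsmall}.

Finally, let $(n,p)=(4,2)$, so $t=\frac43$. By Proposition \ref{prop:spec}, $\cF$ equals $-\frac43$ on $\cW\oplus\cV_6$ and is positive on the other summands. With $J=J_{12}$, the operator $(A,B)\mapsto(0,JBJ)$ lies in $\cV_6$, commutes with $\SO(2)$ and satisfies \eqref{eq:killing}. So the bound $-\frac43$ from \eqref{eq:koiso} is attained.
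\end{proof}

\begin{remark}
The case $p=2$ provides an independent check of \eqref{eq:Z}. Rescale $g_+$ to the Sasaki--Einstein normalization $\sE=2n-4$. Then $\kappa_0$ becomes $\nu(\nu+2n-4)$, with $\nu=-2(n-1)/(n-2)$. This $\nu$ is the rate at which the Stenzel metric on $T^*S^{n-1}$ approaches the cone over $\St{2}{n}$ \cite{ConlonHein}.
\end{remark}

\section{Stability range}\label{sec:range}
\begin{theorem}\label{thm:range}
Let $p\geq2$ and $q=n-p\geq2$. If $n\geq N(q)$, then $g_+$ is strictly stable and dynamically stable. If $n<N(q)$, then $g_+$ is linearly and dynamically unstable. The metric $g_-$, when it exists, is linearly and dynamically unstable.
\end{theorem}
\begin{proof}
The signs of $\kappa(g_{\pm})$ follow from Theorems \ref{thm:minus} and \ref{thm:plus} and Proposition \ref{prop:rho}. The case $p=2$, where $\kappa(g_+)<0$, falls under $n<N(q)$ because $N(q)\geq q+9$. By the results recalled in Section \ref{sec:review}, it remains to show $\lambda_1>2\sE$ when $t=t_+$ and $\rho<1$.

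The Laplacian on functions is $C_{\frb}+C_{\fra}/t$. By Lemma \ref{lem:casimir},
$$\lambda_1\geq\min\Big(n-1,\ q+\frac{p-1}{t}\Big)=q+\frac{p-1}{t},$$
with equality attained by the entries of $Y$. By \eqref{eq:einstein}, $\lambda_1-2\sE=(1-q\eps t)/t$. This is positive by item 2 of Proposition \ref{prop:rho}.
\end{proof}

\begin{corollary}
Let $n\geq N(q)$ and $t>t_-$. The normalized Ricci flow from any metric sufficiently close to $g_t$ converges, modulo diffeomorphisms, to a multiple of $g_+$. This applies in particular to all metrics near the canonical or the embedded metric.
\end{corollary}
\begin{proof}
By the Ricci formula in \cite{Nguyen}, the Ricci eigenvalues of $cg_t$ on $\fra$ and $\frb$ are $\frac1{2c}(qt+\frac mt)$ and $\frac1{2c}(2(n-2)-(p-1)t)$. So the flow preserves this two-parameter family, with
$$\dot t=-\frac{n-1}{c}(t-t_-)(t-t_+),$$
where the volume determines $c$ as a function of $t$. Hence the flow from $g_t$ converges to a multiple of $g_+$. By continuous dependence on the initial metric, the flow from any sufficiently close metric enters the neighborhood provided by dynamical stability. Its limit is a nearby Einstein metric, which is homothetic to $g_+$ since $\kappa(g_+)>0$.
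\end{proof}

\begin{corollary}
For every $k\geq1$ there are closed $k$-connected Einstein manifolds of positive scalar curvature, in infinitely many dimensions, which are strictly and dynamically stable and have sectional curvatures of both signs.
\end{corollary}
\begin{proof}
Take $g_+$ with $q=k+1$ and $n\geq N(q)$. The manifold $\SO(n)/\SO(q)$ is $(q-1)$-connected. As $p\geq3$ and $\alpha=t_+/2>\frac12$, both signs occur by \cite[Section 4]{Nguyen}.
\end{proof}

\section{Discussion}
We have found the bottom of the TT spectrum for the Einstein metrics in the deformation family on $\St{p}{n}$, for all $p,q\geq2$, and with it their stability type. The cubic threshold can be read from \eqref{eq:Z}. For $n$ much larger than $q$, the Rayleigh quotient of $h_{T,T}$ is about $2-2q\eps$. The first term is the margin by which the bi-invariant metric of $\SO(n)$ is stable in this direction. The second is the cost of enlarging the $\SO(p)$ fibers until the quotient is Einstein, which requires $\eps\approx\sqrt{(q-1)/n}$. The two balance when $n$ is of order $q^3$.

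In the unstable range, our argument identifies the lowest eigenspace but does not count the other negative eigenvalues, so the coindex remains to be found. We have also not treated complex and quaternionic Stiefel manifolds, or the invariant Einstein metrics that lie outside the family $g_t$.

\appendix
\section{Some contraction and Casimir formulas}
The following facts are elementary or standard. We include proofs to fix the constants.

\begin{lemma}\label{lem:arrays}
1. For $S,R\in\Sym_p^0$,
$$-\sum_{i<j}[J_{ij},[J_{ij},S]]=2pS,\qquad\sum_{i<j}|SJ_{ij}+J_{ij}R|^2=(p-1)(|S|^2+|R|^2)-2\langle S,R\rangle .$$
2. For an array $\Theta_{ijl}$ that is symmetric and traceless in $j,l$, put
$$(\dv\Theta)_i=\sum_j\Theta_{jji},\qquad(\alt\Theta)_{ijl}=\Theta_{ijl}-\Theta_{jil}.$$
Write $\Theta=\Theta'+\Theta''$, where $\Theta''$ is the orthogonal projection to the kernel of $\dv$. Then $\alt\Theta$ has zero cyclic sum and contraction $\sum_j(\alt\Theta)_{ijj}=-(\dv\Theta)_i$. The array $\alt\Theta'$ has the form $z_i\delta_{jl}-z_j\delta_{il}$, and
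$$|\dv\Theta|^2=\frac{(p-1)(p+2)}{2p}|\Theta'|^2,\qquad|\alt\Theta|^2\leq3|\Theta|^2 .$$
\end{lemma}
\begin{proof}
For item 1, expand and use $\sum_{i<j}J_{ij}^{\ft}PJ_{ij}=(\Tr P)I_p-P$, which holds for symmetric $P$, with $P=I_p$ and $P=S$.

For item 2, the cyclic sum and the contraction follow from the definitions. The adjoint of $\dv$ is
$$(\dv^*y)_{ijl}=\tfrac12(\delta_{ij}y_l+\delta_{il}y_j)-\tfrac1p\delta_{jl}y_i ,$$
and $\Theta'$ lies in its image. Substitution gives $\dv\dv^*y=\frac{(p-1)(p+2)}{2p}y$, and shows that $\alt\dv^*y$ has the stated form with $z=-(\frac12+\frac1p)y$. Finally, let $\sigma=\sum\Theta_{ijl}\Theta_{jil}$. The squared norm of the cyclic sum of $\Theta$ is $3|\Theta|^2+6\sigma\geq0$. Hence $|\alt\Theta|^2=2|\Theta|^2-2\sigma\leq3|\Theta|^2$.
\end{proof}

\begin{lemma}\label{lem:casimir}
The $L^2$ space of right $\SO(q)$-invariant functions $\SO(n)\to\Sym_p^0$ with average zero is an orthogonal sum of joint eigenspaces of the operators \eqref{eq:casimirs}. On each of them, one of the following holds:
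\begin{enumerate}
\item[(i)] $C_{\fra}=0$, $G=0$ and $C_{\frb}\geq n-1$;
\item[(ii)] $C_{\fra}\geq p-1$, $G\geq-2$ and $C_{\frb}\geq q$.
\end{enumerate}
The statements on $C_{\fra}$ and $C_{\frb}$ also hold for scalar functions.
\end{lemma}
\begin{proof}
On these functions, $C_{\fra}+C_{\frb}$ is the Casimir operator of $\SO(n)$. The operators $C_{\fra}$ and $\tilde C_{\fra}$ are the Casimir operators of $\SO(p)$ for the actions that send $S$ to $U\mapsto S(UV)$ and to $U\mapsto VS(UV)V^{\ft}$. Both $C_{\fra}+C_{\frb}$ and $C_{\fra}$ commute with every $\rD_{J_{ij}}$ and $\ad J_{ij}$. So the three operators commute, and the Peter--Weyl theorem gives the decomposition.

The irreducible representation of $\SO(p)$ with integer highest weight $\mu$ has the Casimir eigenvalue
$$c_p(\mu)=\sum_{i\leq p/2}|\mu_i|(|\mu_i|+p-2i),$$
which is at least $p-1$ if $\mu\neq0$. If $\mu$ occurs in the representation of $\SO(n)$ with highest weight $\lambda$, the classical interlacing rule gives $|\lambda_i|\geq|\mu_i|$ for $i\leq p/2$. Hence $c_n(\lambda)-c_p(\mu)\geq q\sum|\mu_i|$.

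If $C_{\fra}=0$, all $\rD_{J_{ij}}$ vanish, so $\tilde C_{\fra}=2p$ and $G=0$. Also $C_{\frb}=c_n(\lambda)\geq n-1$, as $\lambda\neq0$. This is case (i). Otherwise $\mu\neq0$, so $C_{\fra}\geq p-1$ and $C_{\frb}\geq q$. If $\tilde C_{\fra}\neq0$, then $\tilde C_{\fra}\geq p-1$ and $G\geq-2$. If $\tilde C_{\fra}=0$, then $\rD_{J_{ij}}S=-[J_{ij},S]$, so $C_{\fra}=2p$ and $G=0$. This is case (ii).
\end{proof}

\end{document}
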